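# Fisher's market equilibrium under budgets on groups of goods

Claude

*Autonomous unpublished manuscript*

We study Fisher's market with linear utilities when buyers have budgets on groups of goods. A buyer spends only on goods she values and may leave money unspent. If any two groups of a buyer are nested or disjoint, the equilibrium prices are unique and rational, and can be computed in polynomial time. With overlapping groups, computing an equilibrium is FIXP-complete. This holds for two buyers, and also for many buyers with at most two budgets each. In the latter case it is PPAD-hard, for some constant $\epsilon>0$, to clear the market and give every buyer her optimal utility up to a factor $1+\epsilon$.

For arbitrary groups we give a polynomial time algorithm that clears the market exactly and attains the factor $O(\log n)$, where $n$ is the number of buyers and goods. If the buyers must instead be exactly optimal, then for arbitrary groups it is PPAD-hard to clear the market even up to a factor $n^{1/9}$.

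## 1. Introduction

Nguyen Cam Ly and Imai [1] considered a linear Fisher market in which each buyer has a budget for each good, and gave a scaling algorithm for approximate equilibria. Their model is a case of the spending constraint model of Devanur and Vazirani [2, 3], which allows several utility rates per good. That model is well understood. Birnbaum, Devanur and Xiao [5] extended Shmyrev's convex program [4] to it, and Végh [6] solved it in strongly polynomial time.

In [2, 3] a spending limit is a step of a utility function. In [1] it is presented as a budget, and this reading suggests a different extension, because a budget usually covers several goods. An advertiser may have one budget per product and one per region, so that each purchase is charged to two of them. We ask which systems of budgets keep the equilibrium computable.

We know of no earlier work on this question. The closest results concern limits on quantities. Jalota, Pavone, Qi and Ye [7] studied linear constraints on bundles, and Liu, Tao and Yan [8] proved FIXP-hardness under a unit demand constraint. For separable piecewise-linear concave utilities, the following is known.

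- Equilibrium computation is PPAD-complete [9, 10]. However, rational equilibria exist, and they can be found in polynomial time for a fixed number of buyers [10, 11].
- Clearing the market with a constant error below $1/11$ is PPAD-hard [12]; see [13] for a strengthening.
- Allowing a small constant loss of utility is hard under the PCP-for-PPAD conjecture [14]. A loss of a factor 2 can be attained for all concave utilities [15].

We show that the answer is the laminar systems, in which any two groups of a buyer are nested or disjoint. Their tractability (Theorem 3) is a short step from [4, 5]. The main result is the converse (Theorem 7). The pattern $\{a,b\},\{b,a'\}$, which occurs in every non-laminar system, already makes the problem FIXP-complete, and two buyers suffice if one of them repeats it. Hardness for a constant loss of utility needs no conjecture, although it does use our rule that buyers spend only on goods they value.

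For arbitrary systems, the two usual notions of approximation differ widely. A logarithmic loss of utility can be attained (Theorem 4), whereas a polynomial clearing error is PPAD-hard (Theorem 8).

### 1.1 Description of the model under budgets on single goods

There is a set $B$ of buyers and a set $G$ of divisible goods in unit supply, and $n=|B|+|G|$. Buyer $i$ has money $e_i>0$ and utility $U_{ij}\ge0$ per unit of good $j$. She *wants* the goods in $G_i=\{j:U_{ij}>0\}$. Every buyer wants some good, and every good is wanted by some buyer. If she spends $x_{ij}$ on good $j$ at prices $p>0$, her utility is

$$u_i(x_i,p)=\sum_{j}U_{ij}x_{ij}/p_j .$$

In [1] she must obey $x_{ij}\le t_{ij}$, where $\sum_{j\in G_i}t_{ij}\ge e_i$.

### 1.2 Description of the model under budgets on groups

Now buyer $i$ has an explicit list of groups $S\subseteq G$ with budgets $t_{iS}>0$. All data are rational. Writing $x_i(S)=\sum_{j\in S}x_{ij}$, her feasible spending is

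$$P_i=\{x_i\ge0:\ x_i(S)\le t_{iS}\text{ for all her groups},\ \ x_i(G)\le e_i,\ \ x_{ij}=0\text{ for }j\notin G_i\}.$$

In proofs we treat $e_i$ as one more budget, on the group $G$. For $j\in G_i$, let $c_{ij}$ be her smallest budget that covers $j$. Let $\mathrm{OPT}_i(p)$ be the maximum of $u_i(\cdot,p)$ on $P_i$.

A pair $(p,x)$ with $p>0$ and all $x_i\in P_i$ is an *equilibrium* if it satisfies:

(1) *Clearing*: $\sum_ix_{ij}=p_j$ for each $j\in G$.

(2) *Optimality*: $u_i(x_i,p)=\mathrm{OPT}_i(p)$ for each $i\in B$.

In Section 1.1, optimality forces a buyer to spend everything, so this agrees with [1]. With overlapping groups it may be optimal to keep some money, and we allow that.

We use two relaxations, for $\rho\ge1$.

- A *$\rho$-approximate* solution satisfies (1) and $u_i(x_i,p)\ge\mathrm{OPT}_i(p)/\rho$ for all $i$.
- A *$\rho$-clearing* solution satisfies (2) and $p_j/\rho\le\sum_ix_{ij}\le\rho p_j$ for all $j$.

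The class FIXP [16] consists of the problems that reduce to finding an exact Brouwer fixed point of a circuit over $+,-,\times,/,\max,\min$ and rational constants.

**Lemma 1.** *An equilibrium exists, and finding one is in FIXP. Every equilibrium price is at least $2\pi$, where $\pi=\frac12\min_{i,\,j\in G_i}U_{ij}c_{ij}/\sum_kU_{ik}$.*

*Proof.* We write the optimality conditions as a fixed point, in the manner of [17]. Take variables $x_{ij}\in[0,2e_i]$ for $j\in G_i$, $\lambda_{iS}\in[0,2U_{max}/\pi]$ and $p_j\in[\pi,\pi+\sum_ie_i]$. Map them to

$$x_{ij}+U_{ij}/p_j-\sum_{S\ni j}\lambda_{iS},\qquad \lambda_{iS}+x_i(S)-t_{iS},\qquad\sum_ix_{ij},$$

each truncated to its interval, and consider a fixed point.

If $x_i(S)>t_{iS}$, then $\lambda_{iS}$ is at its upper bound. This forces $x_{ij}=0$ on $S$, a contradiction. Hence $x_i\in P_i$ and $x_{ij}<2e_i$. The fixed point equations now give dual feasibility and complementary slackness, so (2) holds. Also $p_j=\max(\pi,\sum_ix_{ij})$.

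Spending $c_{ij}$ on $j$ alone is feasible, and so

$$U_{ij}c_{ij}/p_j\le\mathrm{OPT}_i(p)=u_i(x_i,p)\le\sum_kU_{ik}.$$

Thus $p_j\ge2\pi$, which gives (1). The same inequality holds in every equilibrium. □

## 2. The algorithms

### 2.1 Overview of the algorithms

An *account* of buyer $i$ is a nonempty rational polytope $Q_a$ of non-negative vectors supported on $G_i$. We write $i(a)$ for its owner. For points $y^a\in Q_a$, put $p=\sum_ay^a$ and consider the function of [4, 5],

$$\Phi(y)=\sum_a\sum_{j\in G_{i(a)}}y^a_j\ln U_{i(a)j}-\sum_j(p_j\ln p_j-p_j).$$

**Lemma 2.** *A point $y$ with $p>0$ maximizes $\Phi$ on $\prod_aQ_a$ if and only if each $y^a$ maximizes $z\mapsto\sum_jz_j\ln(U_{i(a)j}/p_j)$ on $Q_a$.*

*Proof.* $\Phi$ is concave, and its partial derivatives are $\ln(U_{i(a)j}/p_j)$. □

The ellipsoid method finds a rational feasible point whose value is within $\eta$ of the maximum, in time polynomial in the input size and $\log(1/\eta)$ [18].

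The difficulty is that an account follows the logarithm of the bang-per-buck $U_{ij}/p_j$, while a buyer follows the bang-per-buck itself. For laminar groups the two agree, because only the order of the goods matters. The same property of matroids is used for congestion games in [20]. For general groups we replace a buyer by accounts of geometrically increasing sizes.

### 2.2 Laminar groups

**Theorem 3.** *If every buyer's groups are laminar, the equilibrium prices are unique and rational, and an equilibrium can be computed in polynomial time.*

*Proof.* Laminar budgets define a polymatroid $P_i$, with rank function $r_i(S)=\max_{z\in P_i}z(S)$. Call $\{j\in G_i:U_{ij}/p_j\ge\beta\}$, for $\beta>0$, a *level set*. By the greedy theorem [19], $x_i\in P_i$ is optimal if and only if $x_i(S)=r_i(S)$ for all level sets $S$. The same condition describes the maximizers of $\sum_jx_{ij}\ln(U_{ij}/p_j)$ on the base polytope of $P_i$.

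Take these base polytopes as accounts, and let $(p^*,x^*)$ be an equilibrium. By Lemma 2, $x^*$ maximizes $\Phi$. No price exceeds $E=\sum_ie_i$, and the second derivative of $p\ln p-p$ is $1/p$. Hence every feasible $y$ satisfies

$$\Phi(x^*)-\Phi(y)\ge\|p-p^*\|_2^2/(2E).\tag{3}$$

In particular $p^*$ is unique.

Now consider the following linear conditions on $(p,x)$:

- $x_i\in P_i$, $p=\sum_ix_i$ and $p_j\ge2\pi$;
- $x_i(S)=r_i(S)$ for all level sets $S$ at $p^*$;
- $U_{ij}p_k\ge U_{ik}p_j$ for all $j,k\in G_i$ for which this holds at $p^*$.

They define a nonempty polytope with a description of polynomial size. At any of its points, every level set is also a level set at $p^*$, so the point is an equilibrium. Taking a vertex shows that $p^*$ is rational, with denominators at most $2^\ell$ for a polynomially bounded $\ell$.

By (3), we can approximate $p^*$ within $2^{-2\ell-2}$ in polynomial time and recover it by continued fractions. The linear conditions are then known, and solving them gives $x$. □

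### 2.3 Algorithm 1. SplitAndSolve

Let $d=\max_i|G_i|$, $L=\lceil\log_2d\rceil+3$ and $c_i=\min_{j\in G_i}c_{ij}$. Let $p_0=\min_ic_i/d$.

**Input:** A market with arbitrary groups.
**Output:** A $5L$-approximate solution.

1. Give each buyer $i$ a *base account*, consisting of the single point $(c_{ij}/d)_{j\in G_i}$.
2. For each $k\in\{c_i,2c_i,4c_i,\dots\}$ with $k\le e_i$, give her the account
$$Q_{ik}=\{z\in P_i:\ z(G)=k,\ \ z_j=0\text{ whenever }c_{ij}<k/d\},$$
unless this set is empty.
3. Find $y$ that maximizes $\Phi$ up to $p_0/100$, and let $p=\sum_ay^a$.
4. Let $X_i$ be the sum of the points $y^a$ of buyer $i$. Return $(p/L,\,X/L)$.

### 2.4 Running time and proof

**Theorem 4.** *For arbitrary groups, SplitAndSolve runs in polynomial time and returns a $5(\lceil\log_2d\rceil+3)$-approximate solution, where $d\le n$ is the largest number of goods wanted by a buyer.*

Buyer $i$ has at most $\log_2(e_i/c_i)+2$ accounts, so the time is polynomial. The base accounts keep all prices at least $p_0$ on the whole domain of $\Phi$, and clearing holds by construction. It remains to check the budgets and the utilities.

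*Proof that the budgets are respected.* Consider a budget $t$ of buyer $i$ on a group $S$.

- The base account spends at most $t$ on $S$.
- The accounts with $k\le t$ spend less than $2t$ in total.
- At most $\lceil\log_2d\rceil$ accounts have $t<k\le dt$, and each spends at most $t$ on $S$.
- An account with $k>dt$ spends nothing on $S$, because $c_{ij}\le t<k/d$ there.

Thus $X_i(S)\le Lt$. □

*Proof of the utility bound.* Fix $i$, and write $\beta_j=U_{ij}/p_j$. Let $y^k$ be the point chosen in $Q_{ik}$, and put $V_k=\sum_jy^k_j\beta_j$.

We first claim that every $z\in Q_{ik}$ satisfies $\sum_j(z_j-y^k_j)\ln\beta_j\le k/5$. Otherwise, move $y^k$ a fraction $\sigma=p_0/(10k)\le1$ of the way to $z$. Since $\|z-y^k\|_2^2\le2k^2$, this raises $\Phi$ by more than $\sigma k/5-\sigma^2k^2/p_0=p_0/100$, contradicting step 3.

Suppose that some $z\in Q_{ik}$ uses only goods with $\beta_j\ge\beta$. The claim and the inequality of arithmetic and geometric means give

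$$V_k\ge k\exp\Big(\frac1k\sum_jy^k_j\ln\beta_j\Big)\ge k\beta\exp(-1/5)\ge\frac45k\beta.\tag{4}$$

Take an optimal spending vector of buyer $i$ at prices $p$, and order its money by decreasing bang-per-buck. Let $\phi(s)$ be the bang-per-buck at position $s$, and $0$ beyond the total amount. Then $\mathrm{OPT}_i(p)=\int_0^\infty\phi$.

Let $k\in\{c_i,2c_i,\dots\}$ satisfy $\phi(2k)>0$. Of the first $2k$ units of money, at most $d\cdot k/d=k$ go to goods with $c_{ij}<k/d$. Any $k$ of the other units form a point of $Q_{ik}$. By (4),

$$\int_{2k}^{4k}\phi\le2k\,\phi(2k)\le\frac52V_k .$$

Spending $c_i$ on a good with the largest $\beta_j$ is a point of $Q_{ic_i}$, so (4) also gives $\int_0^{2c_i}\phi\le\frac52V_{c_i}$. Adding these bounds,

$$\mathrm{OPT}_i(p)\le5\sum_kV_k\le5u_i(X_i,p).$$

Dividing prices and spending by $L$ leaves her utility unchanged and multiplies her optimum by $L$. □

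## 3. The reductions

### 3.1 Overview of the reductions

A buyer with two overlapping budgets can react to a price without changing it. She moves money between two goods that another buyer treats as interchangeable, and this frees or blocks her spending on a third good. We build exact arithmetic from this effect. We use two known results.

*Exact circuits* [21]. An instance has variables in $[0,1]$. Each variable is required to equal $1-\xi$, $\min(1,\xi+\xi')$ or $\xi^2$, for specified other variables $\xi,\xi'$. Finding an exact solution is FIXP-complete.

*Pure-Circuit* [22, Corollary 2.3]. Each node must receive a value in $\{0,1,\bot\}$, where $0$ and $1$ are called pure. Each node is the output of exactly one gate and the input of exactly one gate, and the nodes of a gate are distinct. The gates impose only the following conditions.

- NOT negates a pure input.
- NOR outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
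- NAND outputs $0$ if both inputs are $1$, and $1$ if some input is $0$.
- PURIFY has two outputs. At least one is pure, and both equal the input if it is pure.

Finding a solution is PPAD-complete with PURIFY, NOT and either one of NOR and NAND.

### 3.2 Switches and pools

A *switch of size* $t\le1/4$ is a buyer with money $2t$ who wants three goods. Two are her *ends* $a,a'$, with utility 1. The third is her *middle* $b$, with utility 2. She has budget $t$ on $\{a,b\}$ and budget $t$ on $\{b,a'\}$.

Her optimal spending is $\tau$ on each end and $t-\tau$ on the middle, for some $\tau\in[0,t]$. With

$$g=1/p_a+1/p_{a'}-2/p_b,$$

we have $\tau=t$ if $g>0$, and $\tau=0$ if $g<0$.

The goods are partitioned into *pools*. A pool of $M$ goods has a *keeper*, a buyer without budgets who has money at least $M/4$. She has utility 1 for each good of the pool and wants nothing else. Each good is wanted by at most one switch.

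Given $(p,x)$, a pool is *settled* if its goods satisfy (1) and all buyers who want one of them satisfy (2). We write $[q]_I$ for the point of an interval $I$ nearest to $q$.

**Lemma 5.** *All goods of a settled pool $v$ have the same price $p_v$. Suppose moreover that a switch of size $t$ has exactly one good in $v$, on which she spends $t$ if $p_v<q$ and $0$ if $p_v>q$. If the pool has $M$ goods and receives $W$ from the other buyers, then*

$$p_v=[q]_{[W/M,\ (W+t)/M]}.$$

*Proof.* If the prices differ, a most expensive good gets nothing from the keeper, so it costs at most $1/4$. Its price is also strictly above the average, which is at least $1/4$. This is a contradiction.

For the second statement, $p_v$ lies in the given interval. It is the upper endpoint if $p_v<q$, and the lower endpoint if $p_v>q$. □

In this situation we say that the switch *steers $v$ towards $q$*.

### 3.3 Gates

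Put $N=20$ and $w=1/1000$. A *signal pool* is a pool $u$ of $N$ goods whose price lies in $[1-w,1+w]$ whenever it is settled. Its *signal* is $s_u=p_u-1$.

A *copy* of $u$ is a new pool $u'$ of $N$ goods, whose keeper has $N(1-11w)$, together with a switch of size $12Nw<1/4$. This switch has her middle and one end in $u$, and her other end in $u'$. She spends exactly $12Nw$ in $u$, whatever $\tau$ is. We deduct this amount from the keeper of $u$, so the price of $u$ is unaffected.

When both pools are settled, $g=1/p_{u'}-1/p_u$, so the switch steers $u'$ towards $p_u$. One further switch, of size at most $10Nw$, will have one good in $u'$. The interval in Lemma 5 then has length $12w$ and starts in $[1-11w,1-w]$, so it contains $[1-w,1+w]$. Hence $p_{u'}=p_u$.

We will make at most nine copies of any signal pool, and at most two other switches will use one good each in it. Its keeper will have at least $N(1-w)$ before deductions. So there are enough goods, and she retains more than $N/4$.

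**Lemma 6.** *Given signal pools $u_1,u_2$, each relation below can be enforced by adding pools and switches, including a signal pool $v$. The relation holds whenever the input pools and the added pools are settled.*

*(H) $\ 2/p_v=1/p_{u_1}+1/p_{u_2}$.*

*(L) $\ s_v=\gamma-\sum_k\alpha_k[s_{u_k}]_{I_k}$, with one or two terms. Here the $\alpha_k$ are positive integers, $\gamma$ and the intervals $I_k\subseteq[-w,w]$ of positive length are rational, and $|\gamma-\sum_k\alpha_ks_k|\le w$ for all $s_k\in I_k$.*

*Each construction makes one copy of each input and at most two copies of $v$.*

*Proof of (H).* Give the keeper of $v$ the money $N(1-w)$. Add a switch of size $2Nw$ with her middle in $v$ and her ends in copies of $u_1$ and $u_2$. Then $v$ is a signal pool. The switch steers it towards the harmonic mean of $p_{u_1}$ and $p_{u_2}$. This mean lies in the interval $[1-w,1+w]$ of Lemma 5. □

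*Proof of (L).* Give the keeper of $v$ the money $N(1+\gamma-\sum_k\alpha_k\max I_k)$. For each term $(u,\alpha,I)$, add:

- a copy $u'$ of $u$ and a copy $v'$ of $v$;
- a pool $h$ of $N$ goods, whose keeper has $N(1-6w)$;
- a pool $f$ of $N\alpha$ goods, whose keeper has $N\alpha(1+\min I)$;
- a first switch, of size $10Nw$, with ends in $h$ and $u'$ and middle in $v'$;
- a second switch, of size $N\alpha|I|\le2Nw$, with ends in $f$ and $h$ and middle in $v$.

Whatever the second switches spend in $v$, its signal has the form $\gamma-\sum_k\alpha_ks_k$ with $s_k\in I_k$. So $v$ is a signal pool, and $p_{u'}=p_u$ and $p_{v'}=p_v$.

The first switch steers $h$ towards the number $q$ with $1/q=2/p_v-1/p_u$. We have

$$1-4w\le\frac{1-w^2}{1+3w}\le q\le\frac{1-w^2}{1-3w}\le1+4w .$$

The interval in Lemma 5 has length $10w$ and starts in $[1-6w,1-4w]$. Hence $p_h=q$.

For the second switch it follows that

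$$g=1/p_f+1/p_h-2/p_v=1/p_f-1/p_u .$$

The price of $v$ has cancelled, and she steers $f$ towards $p_u$ within the interval $1+I$. Thus $\tau=N\alpha([s_u]_I-\min I)$, and she spends $N\alpha(\max I-[s_u]_I)$ in $v$. Adding up the money received by $v$ gives (L). □

In both cases $v$ is a signal pool regardless of the inputs, so the gates may be connected in cycles.

### 3.4 Completeness and proof

**Theorem 7.** *Computing an equilibrium is FIXP-complete, even if all $U_{ij}\in\{0,1,2\}$ and either one of the following restrictions is imposed.*

*(a) Every buyer either has no budgets, or wants three goods and has two budgets.*

*(b) There are two buyers. The groups of the first are disjoint. Each group of the second has two goods and meets exactly one of her other groups.*

*Moreover, there are constants $\epsilon_0,\epsilon_1>0$ such that it is PPAD-hard to find a $(1+\epsilon_0)$-approximate solution under (a), and a $(1+\epsilon_1/n)$-approximate solution under (b).*

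Membership in FIXP is Lemma 1. We prove hardness in three parts.

*Proof of FIXP-hardness under (a).* Put $\delta=w/2=1/2000$. We represent a variable $\xi\in[0,1]$ by a pool with signal $\delta\xi$. For input signals $s,s'\in[0,\delta]$, Lemma 6 gives the three operations as follows.

- For $1-\xi$, output $\delta-[s]_{[0,\delta]}$.
- For $\min(1,\xi+\xi')$, form $z=-[s]_{[0,\delta]}-[s']_{[0,\delta]}$ and output $-[z]_{[-\delta,0]}$.
- For $\xi^2$, first form $-[s]_{[0,\delta]}=-s$. The harmonic mean of $1+s$ and $1-s$ is $1-s^2$, so (H) gives the signal $z=-s^2$. Output $-2000\,[z]_{[-\delta^2,0]}=\delta\xi^2$.

By the proof of (L), each output pool has its signal in $[0,\delta]$ whenever it is settled. A variable that is used several times is passed along a chain of double complements, with one use at each link. No pool then has more than nine copies.

In an equilibrium all pools are settled. Hence the numbers $(p_v-1)/\delta$ solve the exact circuit. □

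*Proof of PPAD-hardness under (a).* For $l\in\{\frac15,\frac25,\frac35\}$, let $R_l(\xi)$ be $1$ for $\xi\le l$, be $0$ for $\xi\ge l+\frac15$, and be linear in between. It is realized by the gate

$$(5l+1)\delta-5[s]_{[l\delta,\,(l+1/5)\delta]}.$$

Given a Pure-Circuit instance, we build one gadget for each gate:

- $R_{2/5}(\xi)$ for NOT;
- $R_{2/5}(\min(1,\xi+\xi'))$ for NOR;
- $1-R_{1/5}(\xi)$ and $1-R_{3/5}(\xi)$ for PURIFY.

Read the value of a pool as $[(p_j-1)/\delta]_{[0,1]}$, where $j$ is its first good. We claim that there is an $\epsilon_0>0$, independent of the instance, such that every gadget computes its function with error less than $1/10$ in every $(1+\epsilon_0)$-approximate solution.

Otherwise there is a sequence of instances, $\rho$-approximate solutions with $\rho\to1$, and gadgets with error at least $1/10$. For each of these gadgets, consider its pools including the input pools, the buyers who want a good in them, and all goods these buyers want. Since each node is the input of only one gate, there are finitely many such configurations up to renaming. We may assume that they are all the same.

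Prices are bounded above by a constant, because a good receives money from only one keeper and one switch. They are also bounded below. Indeed, the keeper of $M$ goods has utility at most $M$ and optimum at least $M/(4p_j)$, so $p_j\ge1/(4\rho)$.

Thus prices and spending in the configuration converge along a subsequence, with positive limit prices. In the limit the pools of the gadget are settled, and the error is still at least $1/10$. This contradicts Lemma 6 and proves the claim.

Decode values at most $1/10$ as $0$, values at least $9/10$ as $1$, and all others as $\bot$. The conditions for NOT and NOR follow from the claim, as does the condition for PURIFY on a pure input. On any input, the first output of PURIFY is $1$ if $\xi\ge2/5$, and the second is $0$ if $\xi\le3/5$. So one of them is pure. □

*Proof under (b).* Merge all keepers into one buyer, whose budget on each pool is the money of its keeper. Merge all switches into a second buyer, who retains all their budgets. Each merged buyer receives the total money of her parts.

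The parts of a merged buyer want disjoint sets of goods. Her feasible set is therefore the product of theirs, and her utility is the sum of theirs. So the equilibria are unchanged.

A merged buyer has utility at most $2n$. In a $(1+\epsilon_1/n)$-approximate solution she falls short of her optimum by at most $2\epsilon_1$, and hence so does each part. The optimum of each part is at least a positive constant, since prices are bounded above. For small enough $\epsilon_1$, the solution is thus $(1+\epsilon_0)$-approximate for the unmerged market. □

Both restrictions are the least possible. Any non-laminar system contains groups $S,S'$ and goods $a\in S\setminus S'$, $b\in S\cap S'$ and $a'\in S'\setminus S$. Making all other budgets slack and all other utilities zero produces a switch, and making all budgets slack produces a keeper. So Theorems 3 and 7 classify every fixed system of groups when budgets and utilities are part of the input.

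With only one buyer, $p=x_1$, and (2) is the first order condition for maximizing $\sum_jU_{1j}\ln x_{1j}$ on $P_1$. The equilibrium is then the unique solution of a convex program.

### 3.5 Approximate clearing

**Theorem 8.** *It is PPAD-hard to find an $n^{1/9}$-clearing solution, even if every group has two goods. Here a buyer may have many groups.*

*Proof.* Take a Pure-Circuit instance with $\nu$ nodes and gates NOT, NAND and PURIFY. Let $\rho=3200\nu$ and $K=320\rho^8$. Every good below has a private buyer with money 1 who wants only that good.

A *unit* $v$ has a threshold $\theta$ and one or two other units as inputs. It contains goods $v_1,\dots,v_K$ and $h_1,\dots,h_K$, and $K$ further buyers. The $k$-th of these buyers has money $K+2$ and the following utilities:

- $1$ for $h_k$;
- $\theta$ for the good $u_k$ of each input $u$;
- $1/(4\rho^2K)$ for each of $v_1,\dots,v_K$.

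She has budget 1 on $\{h_k,j\}$ for every other good $j$ that she wants. Her optimal spending is $1-\tau_k$ on $h_k$ and $\tau_k$ on each other wanted good. We have $\tau_k=1$ if the total bang-per-buck of those goods exceeds that of $h_k$, and $\tau_k=0$ if it is smaller. Put $T_v=\sum_k\tau_k$.

Each unit will be an input of at most two units. So $u_k$ receives between $1+T_u$ and $3+T_u$, and $h_k$ receives between 1 and 2. In a $\rho$-clearing solution, the bang-per-buck of $h_k$ lies in $[1/(2\rho),\rho]$. This has two consequences.

- If some input has $T_u+3<\theta/\rho^2$, then $u_k$ has bang-per-buck above $\rho$ for every $k$. So $T_v=K$.
- If all inputs have $T_u\ge8\theta\rho^2$, they contribute less than $1/(4\rho)$ in total. The goods $v_1,\dots,v_K$ contribute at most $1/(4\rho)$. So $T_v=0$.

Decode $T_v=0$ as $0$, $T_v=K$ as $1$, and anything else as $\bot$. A unit with $\theta=4\rho^2$ outputs $1$ if some input has $T_u=0$, and outputs $0$ if all inputs have $T_u\ge32\rho^4$. It therefore realizes NOT and NAND.

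A unit with one input and $\theta=40\rho^6$ outputs $1$ if $T_u\le32\rho^4$, and outputs $0$ if $T_u=K$. For PURIFY, feed the input to one unit of each kind. Both negate a pure input, and at least one is always pure. Following each of them by a NOT completes the gate.

There are at most $2\nu$ units, each with $5K$ buyers and goods. Hence $n\le3200\nu\rho^8=\rho^9$, and an $n^{1/9}$-clearing solution is $\rho$-clearing. □

In these same markets a 2-approximate solution is easy to find. The single-good budgets $c_{ij}/2$ define a feasible set between $P_i/2$ and $P_i$, and Theorem 3 applies to it.

## 4. Conclusion and Open Problems

The budgets of [1] can be extended to laminar groups without losing uniqueness, rationality or polynomial time. Every other system of groups leads to a FIXP-complete problem. For arbitrary groups, the market can still be cleared exactly with a logarithmic loss of utility.

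The main open question is the best attainable loss. It lies between $1+\epsilon_0$ and $O(\log n)$ unless PPAD can be solved in polynomial time. We do not know whether a constant is possible, as it is for concave utilities without budgets [15].

A second question concerns budgets that come from two partitions of the goods, such as products and regions. Theorem 7 covers this case, but the buyers in Theorem 8 need many partitions. Can such a market be cleared up to a constant factor in polynomial time, with every buyer exactly optimal?
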